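# Why Count Cases? A Short Proof of the Label Trick Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

The label trick trains a graph model by revealing a random subset of the training labels and scoring its predictions on the others. For a linear model with squared loss, Wang et al. (2021b) reduced the expected objective to a leave-one-out error plus a graph-dependent ridge penalty. Their proof evaluates mixed moments of the random mask case by case and then reassembles the terms. We give a two-step proof that needs only independence and the mean and variance of one Bernoulli variable. It applies to every real propagation matrix and every training set. The original statement requires one correction: its penalty must be computed from the training block of the propagation matrix. We prove the corrected identity and determine exactly when the printed one holds. The same argument yields the companion results on node features, cross-entropy and nonlinear models.

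## 1 Introduction

A model that predicts node labels can draw on the features of nearby nodes, as graph neural networks do (Kipf & Welling, 2017), or on their known labels, as label propagation does (Zhou et al., 2004). A trainable model that reads labels, however, may learn to copy each training label from input to output. The *label trick* (Shi et al., 2021; Wang et al., 2021a) prevents this by hiding a random set of labels and computing the loss only where they are hidden.

The main theorem of Wang et al. (2021b) explains what this procedure optimizes in the linear case: the error of a predictor that excludes each node's own label, plus a quadratic penalty. Closely related objectives arise for linear autoencoders (Steck, 2020; Guo et al., 2026). The formula resembles the one for dropout in linear regression (Srivastava et al., 2014). Wang et al. point out the resemblance, but regard the self-exclusion as a substantial complication, and their proof takes several pages.

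The complication is that a single mask selects both the inputs and the scored outputs, so the expanded loss contains products of three mask variables whose indices may coincide. Do these products have to be computed? We show that they do not, through two contributions:

- We prove the identity in two steps (Appendix A.1). A node's own mask variable is removed from its residual *before* averaging, and what remains is the variance of an independent sum. No earlier result is invoked.
- We show that the identity as originally printed can fail when test nodes are present, and we compute the discrepancy exactly. Our theorem gives the correct formula in all cases, and so proves the printed one in every case where it is true.

## 2 Background

Consider a graph with $n$ nodes, of which $\mathcal D_{tr}=\{1,\dots,m\}$ are training nodes and the others are test nodes. Let $X\in\mathbb R^{n\times d}$ hold the features and let $Y\in\mathbb R^{n\times c}$ hold the labels, with rows $y_i$. Let $M_{tr}$ be the diagonal indicator matrix of $\mathcal D_{tr}$, and put $Y_{tr}=M_{tr}Y$. We write $Y_i$ for $Y$ with every row but the $i$-th set to zero.

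The propagation matrix $P\in\mathbb R^{n\times n}$ is arbitrary, and in particular need not be symmetric. With $\operatorname{diag}(\cdot)$ denoting the diagonal part of a matrix, put
$$
C=\operatorname{diag}(P),\qquad P_{tr}=M_{tr}PM_{tr},\qquad C_{tr}=\operatorname{diag}(P_{tr}).
$$
Throughout, the summation index $j$ ranges over training nodes only.

### 2.1 The Label Trick

**Definition 1 (random split).** Fix $\alpha\in(0,1)$ and let $r_1,\dots,r_m$ be independent Bernoulli$(\alpha)$ variables. Training node $i$ is *revealed* if $r_i=1$, and belongs to the *hidden* set $\mathcal D_{out}$ if $r_i=0$. Let $M_{in}$ be diagonal with entries $r_1,\dots,r_m,0,\dots,0$, and set
$$
M_{out}=M_{tr}-M_{in},\quad Y_{in}=M_{in}Y,\quad Y_{out}=M_{out}Y,\quad \widetilde Y_{in}=Y_{in}/\alpha .
$$

All expectations are over this split. For a weight matrix $W\in\mathbb R^{c\times c}$, the linear label trick objective is
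$$
\mathcal L(W)=\mathbb E\,\big\|Y_{out}-M_{out}P\widetilde Y_{in}W\big\|_F^2. \tag{1}
$$

### 2.2 Existing Derivations

Wang et al. (2021b, Appendix A.1) expand (1) into traces. The hardest term involves $\mathbb E[M_{in}P^\top M_{in}PM_{in}]$. They compute its diagonal and off-diagonal entries separately, obtaining a matrix polynomial of degree three in $\alpha$. They then expand the deterministic objective and match terms.

Earlier, Steck (2020) analyzed linear denoising autoencoders whose loss weights dropped and kept coordinates differently. With weight zero on the kept coordinates, his theorem is, up to transposition and scaling, the case $m=n$, $W=I$ of the identity below. His proof separates the diagonal and off-diagonal parts of the weight matrix.

The simplest earlier treatment we know is that of Guo et al. (2026, Section 3), whose goal is to minimize Steck's objective. They handle one output coordinate at a time, expand its loss as a quadratic form, and tabulate the expected coefficients according to which indices coincide. When kept coordinates have weight zero, their table shows that one row and one column of the form vanish. To reach the identity below by this route, one would still split the remaining coefficient matrix into two parts and complete the square.

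Our ingredients are also familiar. Like Guo et al., we work one output at a time. Predictions that do not depend on the coordinate being predicted underlie both the $\mathcal J$-invariance of Batson & Royer (2019) and the self-excluded predictor of Wang et al. Our second step is the standard calculation for squared loss under dropout (van der Maaten et al., 2013; Srivastava et al., 2014), which we write out. What we add is the direct reduction of (1) to that calculation.

## 3 The Label Trick, One Node at a Time

We state the main identity, compare it with the printed version, and then turn to other losses and models. Theorems 1–3 and Corollary 1 carry the same numbers as their counterparts in Wang et al. (2021b). All proofs are in Appendix A.

### 3.1 The Label Trick as a Regularizer

Define
$$
\Gamma_{tr}=\big(\operatorname{diag}(P_{tr}^\top P_{tr})-C_{tr}^\top C_{tr}\big)^{1/2}\,Y_{tr}.
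$$
The matrix under the square root is diagonal. Its entry at training node $j$ is $\sum_{i\le m,\,i\ne j}P_{ij}^2\ge0$, and its other entries are zero. Hence
$$
\|\Gamma_{tr}W\|_F^2=\sum_{i\le m}\sum_{j\ne i}P_{ij}^2\,\|y_jW\|^2. \tag{2}
$$

**Theorem 1.** *For all $P$, $Y$, $W$, all $m\le n$ and all $\alpha\in(0,1)$,*
$$
\frac{1}{1-\alpha}\,\mathbb E\,\big\|Y_{out}-M_{out}P\widetilde Y_{in}W\big\|_F^2
=\big\|Y_{tr}-M_{tr}(P-C)Y_{tr}W\big\|_F^2+\frac{1-\alpha}{\alpha}\,\|\Gamma_{tr}W\|_F^2. \tag{3}
$$

Node features only shift the regression target, so the same proof covers them.

**Corollary 1.** *For all $W_x\in\mathbb R^{d\times c}$ and $W_y\in\mathbb R^{c\times c}$,*
$$
\begin{aligned}
&\frac{1}{1-\alpha}\,\mathbb E\,\big\|Y_{out}-M_{out}PXW_x-M_{out}P\widetilde Y_{in}W_y\big\|_F^2\\
&\qquad=\big\|Y_{tr}-M_{tr}PXW_x-M_{tr}(P-C)Y_{tr}W_y\big\|_F^2+\frac{1-\alpha}{\alpha}\,\|\Gamma_{tr}W_y\|_F^2 .
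\end{aligned} \tag{4}
$$

**Remark 1.** The proof accounts for each part of (3). A node is scored with probability $1-\alpha$. Whenever it is scored its own label is absent, which turns $P$ into $P-C$. The other labels undergo ordinary dropout. The fitting term is the squared bias of the resulting prediction, and the penalty is its variance.

**Remark 2.** Compared with the routes of Wang et al. and Guo et al., three pieces of work disappear:

1. No expectation of a product of three mask variables is evaluated.
2. There is no table of index coincidences, since the term containing $P_{ii}$ is gone before any average is taken.
3. No square has to be completed, since the fitting term is never expanded.

### 3.2 Relation to the Printed Statement

Wang et al. state (3) and (4) with
$$
\Gamma=\big(\operatorname{diag}(P^\top P)-C^\top C\big)^{1/2}\,Y_{tr}
$$
in place of $\Gamma_{tr}$. In that form the identity is false in general.

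For a counterexample, take two nodes joined by an edge, with $m=c=1$, $y_1=W=1$ and $\alpha=\tfrac12$. Use the label propagation matrix $(1-\lambda)(I-\lambda S)^{-1}$, where $S$ is the normalized adjacency matrix and $\lambda=\tfrac12$:
$$
P=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}.
$$
Whenever node 1 is scored, no label is revealed and the prediction is $0$. The left side of (3) is therefore $1$. The fitting term is also $1$, but $\|\Gamma W\|_F^2=\tfrac19$, so the printed identity reads $1=\tfrac{10}{9}$.

The general discrepancy is as follows.

**Corollary 2.** *If $\Gamma$ replaces $\Gamma_{tr}$ in (3), the right side exceeds the left side by exactly*
$$
\frac{1-\alpha}{\alpha}\sum_{i>m}\sum_{j\le m}P_{ij}^2\,\|y_jW\|^2. \tag{5}
$$
*Thus the printed formula is always an upper bound. It is an equality if and only if $P_{ij}\,y_jW=0$ whenever $j\le m<i$, and in particular when $m=n$. The same holds for (4), with $W_y$ in place of $W$.*

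**Remark 3.** The slip occurs in the last step of the original proof. Up to that point the calculation, which treats $P$ as symmetric, uses $P_{tr}$ and arrives at (3). The subscript is lost when $\Gamma$ is introduced. Theorem 1 is therefore the identity that Wang et al. actually derive, and their interpretation of the label trick as a regularizer stands.

### 3.3 Convex Losses and Nonlinear Models

The first step of our proof uses neither linearity nor the squared loss. It therefore also gives the other two theorems of Wang et al.

**Theorem 2.** *Let $\ell(y,\cdot)$ be real-valued and convex for each training label $y$. Then*
$$
\frac1{1-\alpha}\,\mathbb E\sum_{i\in\mathcal D_{out}}\ell\big(y_i,[PXW_x+P\widetilde Y_{in}W_y]_i\big)
\ \ge\ \sum_{i\le m}\ell\big(y_i,[PXW_x+(P-C)Y_{tr}W_y]_i\big).
$$

This includes categorical cross-entropy, $\ell(y,v)=\sum_k y_k\big(\log\sum_l e^{v_l}-v_k\big)$, which is convex in the logits $v$ when $y$ has nonnegative entries.

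**Theorem 3.** *For any fixed model $f$ and any real-valued loss $\ell$,*
$$
\lim_{\alpha\to1}\ \frac1{1-\alpha}\,\mathbb E\sum_{i\in\mathcal D_{out}}\ell\big(y_i,f(X,Y_{in})_i\big)
=\sum_{i\le m}\ell\big(y_i,f(X,Y_{tr}-Y_i)_i\big).
$$

## 4 Broader Use of the Argument

The objective of Steck (2020) and Guo et al. (2026) may also score the revealed coordinates. Our proof does not owe its brevity to omitting them. Revealing a node's own label shifts its residual by a constant vector, which changes the bias and leaves the variance unchanged.

**Corollary 3.** *In the setting of Theorem 1,*
$$
\frac1\alpha\,\mathbb E\,\big\|Y_{in}-M_{in}P\widetilde Y_{in}W\big\|_F^2
=\big\|Y_{tr}-M_{tr}(P-C+C/\alpha)Y_{tr}W\big\|_F^2+\frac{1-\alpha}{\alpha}\,\|\Gamma_{tr}W\|_F^2. \tag{6}
$$

For any pair of weights on hidden and revealed nodes, the expected loss is a linear combination of (3) and (6).

## 5 Conclusion

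At a node that is being scored, the label trick is dropout applied to the other training labels. This observation reduces the identity of Wang et al. to the variance of an independent sum. It also shows why test nodes cannot contribute to the penalty: they are never scored.

## A Proofs

### A.1 Proof of Theorem 1

Put $z_j=y_jW$. For a training node $i$, define
$$
e_i=y_i-\sum_{j\ne i}\frac{r_j}{\alpha}\,P_{ij}z_j. \tag{7}
$$

**Step 1.** Row $i$ of $Y_{out}-M_{out}P\widetilde Y_{in}W$ equals $e_i$ if $r_i=0$, and is zero if $r_i=1$. Since $e_i$ is independent of $r_i$, the expected squared norm of this row is $(1-\alpha)\,\mathbb E\|e_i\|^2$.

**Step 2.** Write $r_j/\alpha=1+\xi_j$. The $\xi_j$ are independent with mean $0$ and variance $(1-\alpha)/\alpha$, so all cross terms vanish in
$$
\begin{aligned}
\mathbb E\|e_i\|^2
&=\mathbb E\,\Big\|\Big(y_i-\sum_{j\ne i}P_{ij}z_j\Big)-\sum_{j\ne i}\xi_jP_{ij}z_j\Big\|^2\\
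&=\Big\|y_i-\sum_{j\ne i}P_{ij}z_j\Big\|^2+\frac{1-\alpha}{\alpha}\sum_{j\ne i}P_{ij}^2\|z_j\|^2 .
\end{aligned}
$$

The vector in the first term is row $i$ of $Y_{tr}-M_{tr}(P-C)Y_{tr}W$. Both residual matrices vanish on test rows, so summing over $i\le m$ and using (2) gives (3). ∎

### A.2 Proof of Corollary 1

Repeat A.1 with $z_j=y_jW_y$, replacing the leading $y_i$ in (7) by the deterministic vector $y_i-[PXW_x]_i$. ∎

### A.3 Proof of Corollary 2

The $j$-th diagonal entry of $\operatorname{diag}(P^\top P)-C^\top C$ is $\sum_{i\le n,\,i\ne j}P_{ij}^2$. Hence $\|\Gamma W\|_F^2$ is the sum in (2) with $i\le n$ in place of $i\le m$. By Theorem 1, the additional terms give the excess (5). They are nonnegative, so their sum vanishes exactly when each of them does. For (4), use Corollary 1 in place of Theorem 1. ∎

### A.4 Proof of Theorem 2

Let $Y^{(i)}=\sum_{j\ne i}r_jY_j$. This matrix is independent of $r_i$ and equals $Y_{in}$ when $r_i=0$. Thus, for any real-valued functions $L_1,\dots,L_m$,
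$$
\mathbb E\sum_{i\in\mathcal D_{out}}L_i(Y_{in})
=\sum_{i\le m}\mathbb E\big[(1-r_i)L_i(Y^{(i)})\big]
=(1-\alpha)\sum_{i\le m}\mathbb E\,L_i(Y^{(i)}). \tag{8}
$$
Take $L_i(Z)=\ell\big(y_i,[PXW_x+PZW_y/\alpha]_i\big)$, which is convex in $Z$. We have $\mathbb E\,Y^{(i)}=\alpha(Y_{tr}-Y_i)$ and $[P(Y_{tr}-Y_i)]_i=[(P-C)Y_{tr}]_i$. Jensen's inequality therefore gives
$$
\mathbb E\,L_i(Y^{(i)})\ge\ell\big(y_i,[PXW_x+(P-C)Y_{tr}W_y]_i\big).
$$
Substituting this into (8) proves the claim. ∎

### A.5 Proof of Theorem 3

Apply (8) with $L_i(Z)=\ell(y_i,f(X,Z)_i)$. The matrix $Y^{(i)}$ ranges over a finite set that does not depend on $\alpha$, and it equals $Y_{tr}-Y_i$ with probability at least $\alpha^{m-1}$. Hence $\mathbb E\,L_i(Y^{(i)})\to L_i(Y_{tr}-Y_i)$ as $\alpha\to1$. ∎

### A.6 Proof of Corollary 3

For $i\le m$, row $i$ of $Y_{in}-M_{in}P\widetilde Y_{in}W$ equals $e_i-P_{ii}z_i/\alpha$ if $r_i=1$, and is zero otherwise. By independence, its expected squared norm is $\alpha\,\mathbb E\|e_i-P_{ii}z_i/\alpha\|^2$. Apply Step 2 of A.1 with $y_i-P_{ii}z_i/\alpha$ in place of the leading $y_i$, and sum over $i\le m$. ∎
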